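# Deconvolution decides when nearly log-concave Meta Flow Maps can be aligned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Meta Flow Map (MFM) draws differentiable samples from any denoising posterior of a generative model in one step. The convergence guarantee for steering with MFMs has a constant that is exponential in the dimension $d$. We determine when an exponential cost is unavoidable, for smooth rewards that are concave or nearly so, and for smooth models that become strongly log-concave once a small amount of noise is added. The answer is a **deconvolution gap** $\Delta$, the Wasserstein error made in replacing the exponentiated reward by a Gaussian blur. We prove that $\tilde O(d)e^{O(\Delta^2)}$ posterior draws suffice and that $e^{\Omega(\Delta^2)}$ are necessary in the worst case, up to polynomial changes in the constants defining the model class. The lower bound also covers algorithms that differentiate the MFM to exponentially small error. For a fixed reward of this kind applied to every coordinate, the cost is **nearly linear if its exponential is a Gaussian blur and exponential otherwise**. Probit guidance is therefore easy on this class, while logistic guidance is hard. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, **no pretrained sampler of polynomial size** handles all masked versions of a hard reward.

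## 1 Introduction

Reward alignment starts from a generative model $p$ on $\mathbb R^d$ and a reward $r$, and asks for a sample from
$$p_r(z)\propto p(z)\,e^{r(z)}.$$

Potaptchik et al. (2026) ask whether the work can be done once, during pretraining, so that every later reward is cheap. Their Meta Flow Maps reduce posterior sampling to one differentiable network call, and they steer ImageNet models effectively. Their convergence bound, however, carries a constant that is exponential in $d$.

For arbitrary models, alignment is known to be intractable (Gupta et al., 2024; Bruna and Han, 2024; Moitra et al., 2026a). Those hard models are built on exponentially many well-separated points. One might expect the difficulty to vanish when the MFM has small Jacobians and the reward is smooth and concave. For well-conditioned log-concave models it does vanish, because the tilt is again log-concave.

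We study models that are arbitrarily close to this easy case. They have Lipschitz scores, and they are strongly log-concave at all noise levels above a small fixed threshold. Their MFMs obey almost the same Jacobian bounds as the MFM of a Gaussian. This leaves a question about the reward alone: which rewards can be aligned on all such models?

Neither concavity, nor analyticity, nor an arbitrarily small fixed bound on the Hessian is sufficient. What matters is how well $e^r$ can be written as a positive mixture of the Gaussian likelihoods on which the MFM was trained.

> **Core Contributions.** For the nearly log-concave models of Section 2 and the smooth, nearly concave rewards of Section 3:
>
> - We **characterise the worst-case cost of every reward** by its deconvolution gap, up to polynomial changes in the constants of the class (Theorem 4.1).
> - For coordinatewise rewards we prove a **dichotomy between nearly linear and exponential cost** (Theorem 5.1).
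> - Rewards with Hessian norm $\beta$ have worst-case exponent $\beta^2d$, up to logarithms. Blurring the exponential of a concave reward always restores nearly linear cost (Proposition 5.2).
> - **Pretraining cannot remove the obstruction** for masked versions of a hard reward, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 5.3).

All proofs are in Appendix A.

## 2 Posteriors and Their Flow Maps

### 2.1 Meta Flow Maps

**Posteriors.** For a probability measure $\mu$, a precision $\tau\ge0$ and $y\in\mathbb R^d$, let
$$\mu^{\tau,y}(dz)\propto e^{y\cdot z-\tau|z|^2/2}\,\mu(dz).$$
We write $m_\mu(\tau,y)$ for its mean and $\Sigma_\mu(\tau,y)=\nabla_ym_\mu(\tau,y)$ for its covariance. We also write $\mu(g)=\int g\,d\mu$ and $\mu_r\propto e^r\mu$.

For the interpolant $I_t=\alpha_tI_0+\beta_tI_1$, with $I_0\sim\mathcal N(0,I)$ and $I_1\sim p$, the denoising posterior is
$$p_{1|t}(\cdot\,|\,x)=p^{\tau,y},\qquad \tau=\beta_t^2/\alpha_t^2,\qquad y=\beta_tx/\alpha_t^2 .$$
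We use $(\tau,y)$ as the context throughout.

**Flow maps.** The MFM $X_{s,u}(\cdot\,;\tau,y)$ is the solution operator of the probability flow ODE from $\mathcal N(0,I)$ to $p^{\tau,y}$. We describe its state $\bar x_s$ by the normalised coordinate $W$, defined by
$$\bar x_s=\frac{\beta_s}{1+\tau}\,y+\Big(\alpha_s^2+\frac{\beta_s^2}{1+\tau}\Big)^{1/2}W. \tag{1}$$
For the standard Gaussian model, $W$ is constant along the flow.

### 2.2 Nearly Log-Concave Models

> **Definition (Model class).** For $\Lambda\ge1$ and $\tau_0>0$, the class $\mathcal M(\Lambda,\tau_0)$ consists of the positive densities $p$ such that $\nabla\log p$ is $\Lambda$-Lipschitz and
> $$\Sigma_p(\tau,y)\preceq\frac{I}{1+\tau}\qquad\text{for all }y\text{ and all }0\le\tau\le\tau_0. \tag{2}$$

Condition (2) says that, after adding Gaussian noise of variance at least $1/\tau_0$, the model is at least as strongly log-concave as an equally noised standard Gaussian. Every $1$-strongly log-concave density with a $\Lambda$-Lipschitz score belongs to the class. The class shrinks as $\tau_0$ grows. We treat $\Lambda$ and $\tau_0$ as constants, with $\tau_0$ as large as we please.

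> **Proposition 2.1 (Regularity).** Let $p\in\mathcal M(\Lambda,\tau_0)$ with $\tau_0\ge16\Lambda^2$. For every seed $\epsilon$ and every context,
> $$\sqrt{1+\tau}\,\|\nabla_\epsilon X_{0,1}\|\le1+\frac{C\Lambda}{\sqrt{\tau_0}},\qquad(1+\tau)\,\|\nabla_yX_{0,1}\|\le1+\frac{C\Lambda}{\sqrt{\tau_0}},$$
> where $C$ is universal. In particular, every posterior satisfies a log-Sobolev inequality with a dimension-free constant.

Both left-hand sides equal one for the standard Gaussian.

## 3 Reward Alignment as a Query Problem

**Rewards.** A $C^2$ reward is *$\Lambda$-admissible* if $-\Lambda I\preceq\nabla^2r\preceq\frac12I$. This includes every concave $C^2$ reward with a $\Lambda$-Lipschitz gradient.

**Algorithms.** An algorithm knows $r$ and has unlimited computation. As is usual in sampling, it receives a starting point $z_0$ with $|\nabla\log p_r(z_0)|\le\Lambda\sqrt d$. It then makes adaptive *calls*. Each call specifies a context with $\tau>0$ and returns an exact, independent draw from $p^{\tau,y}$.

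Let $Q(r;\Lambda,\tau_0)$ be the least number of calls with which some algorithm attains total variation error $1/4$, for every $p\in\mathcal M(\Lambda,\tau_0)$ and every such $z_0$.

**Differentiable calls.** Our lower bound allows more. A *differentiable call of tolerance $\eta$* also specifies two flow times and a state $W$. In addition to the exact draw, it returns:

- the posterior mean and covariance;
- the state reached by the MFM;
- the Jacobians of that state with respect to $W$ and $y$.

These quantities are given in the coordinates (1), each with an arbitrary error of norm at most $\eta$. This access covers the gradient-based and gradient-free estimators of Potaptchik et al. (2026), as well as particle methods, search and optimisation over seeds.

> **Problem.** For which rewards is $Q$ polynomial in $d$?

## 4 The Deconvolution Gap

### 4.1 Definition

Call a positive function a *Gaussian blur* of precision $\tau>0$ if it has the form
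$$z\mapsto\int e^{y\cdot z-\tau|z|^2/2}\,w(dy)$$
for a nonnegative measure $w$. Equivalently, it is the convolution of a nonnegative measure with $\mathcal N(0,I/\tau)$.

If $e^r$ is such a blur, then every tilt $q_r$ is a mixture of the posteriors $q^{\tau,y}$. The gap measures how badly this fails for log-concave reference measures $q$.

> **Definition (Deconvolution gap).** For $K\ge2$, let $\mathcal L_K$ consist of the densities $q$ with Lipschitz score and $2I\preceq-\nabla^2\log q\preceq KI$ almost everywhere. Set
> $$\Delta(r;K,\tau)=\sup_{q\in\mathcal L_K}\ \sup_{\mathrm{Lip}(g)\le1}\Big[q_r(g)-\sup_yq^{\tau,y}(g)\Big]. \tag{3}$$

The inner supremum is the dual form of the $W_1$ distance from $q_r$ to the mixtures of posteriors of $q$. We only need the immediate fact that it is at most the distance to any one mixture. The gap is nondecreasing in $K$ and nonincreasing in $\tau$.

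### 4.2 Matching Bounds

The upper bound uses a proximal sampler with a linearised reward. It needs no value function, no derivative of the MFM and no knowledge of a deconvolution.

> **Algorithm 1 (Renoise and shift).**
>
> **Input:** reward $r$, starting point $z_0$, precision $\tau$, number of steps $n$.
>
> 1. Draw $z\sim\mathcal N(z_0,I)$.
> 2. Repeat $n$ times: draw $x\sim\mathcal N(z,I/\tau)$, then draw $z\sim p^{\tau,\,\tau x+\nabla r(x)}$ with one call.
>
> **Output:** $z$.

> **Theorem 4.1 (Cost of alignment).** There is a universal constant $C_0\ge1$ such that the following hold.
>
> **(a) Upper bound.** Let $r$ be $\Lambda$-admissible, let $\tau_0\ge200\Lambda^2$, and put $\Delta=\Delta(r;101\Lambda^2,\tau_0/2)$. For every $p\in\mathcal M(\Lambda,\tau_0)$, the tilt $p_r$ has log-Sobolev constant at most $e^{C_0\Lambda^4(1+\Delta^2)}$. With a suitable $\tau$, Algorithm 1 attains total variation error $\delta\in(0,1)$ using at most
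> $$e^{C_0\Lambda^4(1+\Delta^2)}\ \frac{d\log^2(2d/\delta)}{\delta^2}$$
> calls.
>
> **(b) Lower bound.** Let $K\ge2$, let $r$ be $K$-admissible, and let $\tau_0\ge C_0K$. Put $\Delta=\Delta(r;K,\tau_0)$ and $k=\lfloor(\Delta/200K)^2\rfloor$. Every algorithm making $n$ differentiable calls of tolerance $e^{-k}$ has total variation error at least
> $$1-9(n+1)e^{-k/25}$$
> on some $p\in\mathcal M(C_0K,\tau_0)$. In particular,
> $$Q(r;C_0K,\tau_0)+1\ \ge\ \tfrac1{13}\exp\big(10^{-6}\Delta^2/K^2\big).$$

Both $Q$ and $\Delta$ are monotone in their parameters. The change of constants between (a) and (b) therefore disappears from the criterion for polynomial cost.

> **Corollary 4.2.** Let $r_d:\mathbb R^d\to\mathbb R$ be $\Lambda_0$-admissible, with $\Lambda_0$ fixed. The following are equivalent.
>
> 1. For every $\Lambda$ there is a $\tau_0$ with $Q(r_d;\Lambda,\tau_0)\le d^{O(1)}$.
> 2. For every $K$ there is a $\tau$ with $\Delta(r_d;K,\tau)^2=O(\log d)$.

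**Why a large gap is hard.** A test function $g$ in (3) identifies a region that the reward favours but that every posterior of precision at most $\tau_0$ avoids. We place a search problem in that region. Posteriors of low precision rarely enter it. Posteriors of high precision are strongly log-concave in any case. The MFM thus remains regular, although the tilt concentrates on the solution of the search problem.

**Why a small gap is easy.** Condition (2) forces $-\log p$ to be convex on average under every posterior of precision $\tau_0$. This average convexity is the expectation of a Lipschitz function, so it transfers to the localised tilt with error $O(\Delta)$. The noised tilt is then strongly log-concave at distances beyond $O(\Delta)$.

## 5 Consequences for Reward Alignment

### 5.1 Inference-Time Steering

> **Theorem 5.1 (Dichotomy).** Fix a $\Lambda_0$-admissible $\rho:\mathbb R\to\mathbb R$, with $\Lambda_0\ge1$, and let $r_d(z)=\sum_{i=1}^d\rho(z_i)$.
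>
> **(a)** If $e^\rho$ is a Gaussian blur, then $Q(r_d;\Lambda,\tau_0)=O(d\log^2d)$ for every $\Lambda\ge\Lambda_0$ and all sufficiently large $\tau_0$.
>
> **(b)** Otherwise, for every $\tau_0$ there is $c=c(\rho,\Lambda_0,\tau_0)>0$ such that $Q(r_d;2C_0\Lambda_0,\tau_0)\ge e^{cd}$ for all large $d$.

The following cases are verified in Appendix A.5. Here $\Phi$ is the standard normal distribution function.

| Reward $\rho(z)$ | Cost |
|---|---|
| Probit, $\lambda\log\Phi(z)$, with $\lambda$ a positive integer | nearly linear |
| Probit, with $\lambda>0$ not an integer | exponential |
| Logistic, $-\lambda\log(1+e^{-z})$, with any $\lambda>0$ | exponential |
| $\beta\cos z$, with any $0<\beta\le\frac12$ | exponential |

The last reward is bounded and analytic, and its derivatives can be made as small as we like. So dimension-free bounds on the Jacobians of the MFM and on the Hessian of the reward cannot remove the exponential cost, whichever estimator is used.

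> **Proposition 5.2 (Bounds on the gap).** Let $r$ be admissible, $K\ge2$ and $\tau>0$.
>
> **(a)** If $e^r$ is a blur of precision at most $\tau$, then $\Delta(r;K,\tau)=0$. This includes $r=-\frac12|Az-b|^2$ with $\|A\|^2\le\tau$.
>
> **(b)** If $r$ is $G$-Lipschitz, then $\Delta(r;K,\tau)\le G/2$.
>
> **(c)** If $\|\nabla^2r\|\le\beta\le\frac12$, then $\Delta(r;K,\tau)\le\beta\sqrt d$. Some reward with this Hessian bound has
> $$\Delta(r;K,\tau)\ge c(\tau)\,\frac{\beta\sqrt d}{\log^{3/2}(1/\beta)}.$$

By (c), a Hessian bound alone guarantees polynomial cost only for $\beta\lesssim d^{-1/2}$, up to logarithms.

**A remedy.** If $r$ is concave and $\Lambda$-admissible, then so is
$$\tilde r(z)=\log\mathbb E\,e^{r(z+\epsilon/\sqrt\tau)},\qquad\epsilon\sim\mathcal N(0,I).$$
Its exponential is a blur, so the modified target $p_{\tilde r}$ has nearly linear cost once $\tau_0\ge\max(2\tau,200\Lambda^2)$. Averaging the reward itself does not have this effect. For example, it only rescales $\beta\cos z$.

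### 5.2 Training-Time Amortisation

Theorem 4.1 concerns calls to an MFM. A different pretraining scheme could store other information about the model. The next result covers every scheme whose output is a sampler of polynomial size, with unlimited training time and full knowledge of $p$.

> **Theorem 5.3 (No amortisation).** Let $\rho$ be admissible, with $e^\rho$ not a Gaussian blur. For a set $S$ of coordinates, write $r_S(z)=\sum_{i\in S}\rho(z_i)$. There is a universal $\Lambda_1$ such that, for every $\tau_0$, some sequence of models $p\in\mathcal M(\Lambda_1,\tau_0)$ of increasing dimension has the following properties.
>
> 1. The unnormalised log-density is computable in polynomial time, and every posterior can be sampled to inverse polynomial accuracy in polynomial time.
> 2. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no family of randomised polynomial-size circuits maps every $S$ to a sample of $p_{r_S}$, rounded to precision $1/d$, with total variation error at most $1/4$.

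## 6 Related Work

**Stochastic flow maps.** MFMs (Potaptchik et al., 2026) and Diamond Maps (Holderrieth et al., 2026) compress posterior flows such as those of Holderrieth et al. (2025). Dandapanthula and Boffi (2026) show that the plug-in steering estimator can need exponentially many particles, even for Gaussian models. Their result concerns one estimator, whereas our lower bound applies to all algorithms.

**Hardness of alignment.** Gupta et al. (2024), Bruna and Han (2024) and Moitra et al. (2026a) prove hardness for quadratic rewards with highly multimodal models. Vence-Nogueira (2026) determines the cost of tilting a Gaussian by an unknown Lipschitz function. In our setting the reward is known and may be concave, and every posterior is a Lipschitz image of a Gaussian. Hiding a direction and comparing with a null oracle is a standard technique, used recently by Vence-Nogueira (2026) and Xun and Price (2026). The new ingredient is that the reward's failure to be a blur supplies the hiding place.

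**Tractable rewards.** Xun et al. (2025) treat linear inverse problems for globally or locally log-concave priors. Moitra et al. (2026b) dominate low-dimensional convex rewards by mixtures of linear tilts. The closest positive result is that of Bruna and Han (2024). They deconvolve a quadratic reward, as in Bauerschmidt and Bodineau (2019), and use a posterior covariance bound. Theorem 4.1(a) treats general smooth rewards and approximate deconvolution, and part (b) gives the converse.

**Localisation and sampling.** Posterior covariance bounds imply functional inequalities (Kim and Milman, 2012; Chen and Eldan, 2022; Mikulincer and Shenfeld, 2023), and Lemma A.3 is a version of that argument. Such bounds can be propagated through small quadratic perturbations (Anari et al., 2024). Our examples show that small smooth perturbations behave differently. Algorithm 1 is a variant of the proximal sampler (Lee et al., 2021; Chen et al., 2022; see also Liu and Chewi, 2026), and we claim no novelty for its form.

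## 7 Conclusion

For smooth, nearly log-concave models and smooth, nearly concave rewards, the deconvolution gap governs the worst-case cost of alignment. Differentiating the flow map does not remove this cost, while blurring the exponential of a concave reward does.

The results have three limits. The upper bound does not cover strongly multimodal models. The lower bound is a worst case over models for a fixed reward, and its rate $c$ in Theorem 5.1 can be very small, so it does not predict failure on a particular dataset. Finally, the gap is not known to be efficiently computable in general.

MFMs can also be trained with non-Gaussian noise, and Laplace noise is much easier to deconvolve. It remains open whether this enlarges the tractable class in a useful way.

## Appendix A Proofs

### A.1 Standard Tools

The letter $C$ denotes a universal constant unless stated otherwise. A measure $\mu$ has log-Sobolev constant $S$ if, for all $\nu$,
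$$\mathrm{KL}(\nu\|\mu)\le\frac S2\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu.$$

**Strong log-concavity.** We use the following classical properties of a $\lambda$-strongly log-concave $\mu$ (see, for example, Bakry et al., 2014).

- It satisfies the log-Sobolev, Talagrand and Poincaré inequalities with constant $1/\lambda$. In particular, its covariance is at most $I/\lambda$.
- Every $1$-Lipschitz $g$ satisfies $\mu(g\ge\mu(g)+t)\le e^{-\lambda t^2/2}$ for $t\ge0$.
- Its marginals are $\lambda$-strongly log-concave, and its mean squared distance to its mode is at most $d/\lambda$.
- If also $-\nabla^2\log\mu\preceq LI$, its covariance is at least $I/L$.

**Refinement.** Let $\tau'>\tau$ and $Z\sim\mu^{\tau,y}$. Put $Y=y+(\tau'-\tau)Z+\sqrt{\tau'-\tau}\,\epsilon$, with an independent standard Gaussian $\epsilon$. Given $Y$, the law of $Z$ is $\mu^{\tau',Y}$. Thus every posterior is a mixture of posteriors of any higher precision.

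**Lemma A.1 (Coupling).** Let $F$ and $\tilde F$ have Lipschitz gradients, with $|\nabla F-\nabla\tilde F|\le b'$. Suppose that, for some $\lambda>0$, $b\ge0$ and all $x,u$,
$$u\cdot(\nabla F(x+u)-\nabla F(x))\ge\lambda|u|^2-b|u|.$$
Then the probability measures proportional to $e^{-F}$ and $e^{-\tilde F}$ are within $W_\infty$ distance $(b+b')/\lambda$.

*Proof.* Start the two Langevin diffusions at the same point and drive them by the same Brownian motion. Their distance $\ell$ satisfies $\dot\ell\le b+b'-\lambda\ell$, so it never exceeds $(b+b')/\lambda$. Both diffusions are ergodic. Any weak limit of their joint laws is the required coupling. ∎

**Lemma A.2 (Perturbations).**

(i) Let $\mu$ be $\lambda$-strongly log-concave, let $0\le f\le H$, and suppose that $e^{2H}\mu(f\ne0)\le\theta^2\le1$. Then $\mu_f$ and $\mu$ are within total variation $\theta$. Their means differ by at most $\theta/\sqrt\lambda$, and their covariances by at most $3\theta/\lambda$ in operator norm.

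(ii) For every nonempty closed $A\subset\mathbb R^d$ and $\ell>0$, there is $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $A$, vanishes at distance at least $\ell$ from $A$, and has a $C/\ell^2$-Lipschitz gradient.

*Proof.* (i) The $\chi^2$ divergence is $\mathrm{Var}_\mu(e^f)/\mu(e^f)^2\le\mu((e^f-1)^2)\le\theta^2$. Let $G$ be a centred linear function with unit gradient. The Poincaré inequality gives $\mathrm{Var}_\mu G\le1/\lambda$ and $\mathrm{Var}_\mu(G^2)\le4/\lambda^2$. Cauchy–Schwarz then gives all three claims.

(ii) Following Lasry and Lions (1986), put
$$j(z)=\sup_w\big[\mathrm{dist}(w,A)^2-2|z-w|^2\big].$$
Then $\mathrm{dist}(\cdot,A)^2\le j\le2\,\mathrm{dist}(\cdot,A)^2$, and $j+2|z|^2$ is convex. Moreover,
$$j(z)-2|z|^2=\sup_w\big[\mathrm{dist}(w,A)^2-|w|^2-|w-2z|^2\big]$$
is concave, since the bracket is jointly concave in $(w,z)$. Hence $\nabla j$ is $4$-Lipschitz. As $j\ge0$, it follows that $|\nabla j|^2\le8j$. Take $\chi=\phi(j/\ell^2)$, where $\phi$ is a fixed smooth function with values in $[0,1]$, $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. ∎

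### A.2 The Flow and Its Jacobians

Fix a context $(\tau,y)$ and put
$$\kappa=1+\tau,\qquad\sigma=\beta_s^2/\alpha_s^2,\qquad T=\tau+\sigma,\qquad R=\sqrt{\sigma(1+T)/\kappa}.$$
Given $\bar x_s$, the endpoint of the auxiliary interpolant has law $p^{T,Y}$, where
$$Y=y+\beta_s\bar x_s/\alpha_s^2=(1+T)y/\kappa+RW.$$
This is the sufficient statistic of Holderrieth et al. (2025).

Along the interpolant, $Y-y=\sigma z+\sqrt\sigma\,\epsilon$. Taking the conditional expectation of its derivative in $\sigma$ gives the flow:
$$Y'=\frac12\Big(\frac{Y-y}\sigma+m_p(T,Y)\Big),\qquad\text{equivalently}\qquad W'=\frac1{2R}\Big(m_p(T,Y)-\frac Y{1+T}\Big). \tag{4}$$
If $W(0)=\epsilon$, then $X_{0,1}(\epsilon)=y/\kappa+W(\infty)/\sqrt\kappa$.

Let $J_1$ be the Jacobian of $W$ with respect to its initial value, and let $J_2=\sqrt\kappa\,\nabla_yW$. With $E=\Sigma_p(T,Y)-I/(1+T)$, differentiating (4) gives
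$$J_1'=\tfrac12EJ_1,\qquad J_2'=\tfrac12E\Big(J_2+\sqrt{(1+T)/\sigma}\;I\Big). \tag{5}$$

**Lemma A.3.** Let $p$ have a Lipschitz score. Suppose that $\Sigma_p(T,\cdot)\preceq\big(\frac1{1+T}+\eta(T)\big)I$ for all $T\ge0$, where $\eta\ge0$ and $\bar\eta=\int_0^\infty\eta<\infty$. Then
$$\sqrt\kappa\,\|\nabla_\epsilon X_{0,1}\|\le e^{\bar\eta/2},\qquad\kappa\,\|\nabla_yX_{0,1}\|\le1+\tfrac12e^{\bar\eta/2}\int_0^\infty\eta(T)\sqrt{(1+T)/\sigma}\,d\sigma .$$
Moreover, $p^{\tau,y}$ has log-Sobolev constant at most $e^{\bar\eta}/\kappa$.

*Proof.* The first bound follows from (5) and $E\preceq\eta I$. It gives the log-Sobolev inequality by transport from the Gaussian.

For the second bound, let $D=\nabla_y(Y-y)$. By (4),
$$(D/\sqrt\sigma)'=\frac{\Sigma_p\,(I+D)}{2\sqrt\sigma},$$
and $D/\sqrt\sigma$ starts at zero. So $\|D\|$ is dominated by the solution of the scalar equation in which $\Sigma_p$ is replaced by $\frac1{1+T}+\eta$. In normalised coordinates, this is the second equation of (5) with $E=\eta$. Since $\kappa\nabla_yX_{0,1}=I+J_2(\infty)$, Grönwall's inequality gives the claim. ∎

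**Proof of Proposition 2.1.** For $T\le\tau_0$, condition (2) allows $\eta=0$. For $T>\tau_0$, strong log-concavity gives $\Sigma_p\preceq I/(T-\Lambda)$. Hence we may take
$$\eta(T)\le4\Lambda(1+T)^{-2}\le4\Lambda\tau_0^{-1/2}(1+T)^{-3/2}.$$
Apply Lemma A.3, using $\int_0^\infty\sigma^{-1/2}(1+\sigma)^{-1}d\sigma=\pi$. ∎

### A.3 Upper Bound: Proof of Theorem 4.1(a)

Write $p=e^{-U}$, $V=U-r$, $\nu=p_r$ and $\tau_1=100\Lambda^2$. Condition (2) at $\tau=0$ makes $p$ sub-Gaussian with variance proxy one, so $\nu$ and its linear tilts exist. The gradient of $V$ is $2\Lambda$-Lipschitz.

For a potential $F$ and a vector $u$, define
$$g^F_u(z)=u\cdot(\nabla F(z+u)-\nabla F(z)).$$

**A shift estimate.** Let $\mu\propto e^{-F}$, where $\nabla F$ is $L$-Lipschitz, and let $\tau>L$. Integration by parts gives
$$a_\mu(\tau,y):=\mu^{\tau,y}(\nabla F)=y-\tau m_\mu(\tau,y).$$
Compare the translate of $\mu^{\tau,y}$ by $u$ with $\mu^{\tau,y+\tau u}$. The gradients of their potentials differ by at most $L|u|$. By Lemma A.1, they are within $W_\infty$ distance $L|u|/(\tau-L)$. Therefore
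$$\Big|\mu^{\tau,y}(g^F_u)-u\cdot\big(a_\mu(\tau,y+\tau u)-a_\mu(\tau,y)\big)\Big|\le\frac{L^2}{\tau-L}\,|u|^2. \tag{6}$$

**Average convexity of the model.** By (2),
$$u\cdot\big(a_p(\tau_0,y+\tau_0u)-a_p(\tau_0,y)\big)\ge\Big(\tau_0-\frac{\tau_0^2}{1+\tau_0}\Big)|u|^2\ge0.99|u|^2.$$
Combining this with (6) gives
$$p^{\tau_0,y}(g_u^U)\ge0.97|u|^2\qquad\text{for all }y,u. \tag{7}$$

**Transfer to the tilt.** Fix $y$ and let $q=p^{\tau_1,y}$. Then $q\in\mathcal L_{101\Lambda^2}$ and $q_r=\nu^{\tau_1,y}$. The posteriors of $q$ at precision $\tau_0-\tau_1\ge\tau_0/2$ are posteriors of $p$ at precision $\tau_0$.

The function $-g_u^U$ is $2\Lambda|u|$-Lipschitz. So (3) and (7) imply
$$\nu^{\tau_1,y}(g^U_u)\ge0.97|u|^2-2\Lambda\Delta|u|.$$
Admissibility gives $g_u^V\ge g_u^U-|u|^2/2$. Now apply (6) to $\nu$ at precision $\tau_1$, where the error is at most $0.05|u|^2$. We obtain
$$u\cdot\big(a_\nu(\tau_1,y+\tau_1u)-a_\nu(\tau_1,y)\big)\ge0.4|u|^2-2\Lambda\Delta|u|. \tag{8}$$

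**Covariances of the tilt.** Let $0\le\tau\le\tau_1/2$. Refine $\nu^{\tau,y}$ to precision $\tau_1$, and write the resulting context as $Y=\tau_1X$. The density of $Y$ is proportional to
$$e^{-|Y-y|^2/(2(\tau_1-\tau))}\int e^{Y\cdot z-\tau_1|z|^2/2}\,\nu(dz).$$
Hence the potential of $X$ has gradient
$$a_\nu(\tau_1,\tau_1X)+\frac{\tau_1}{\tau_1-\tau}(\tau X-y).$$

By (8), Lemma A.1 applies with $\lambda=0.4$ and $b=2\Lambda\Delta$. Replacing $y$ by $y+w$ changes this gradient by at most $2|w|$. It therefore moves the law of $X$ by at most $5(\Lambda\Delta+|w|)$ in $W_\infty$.

We have $m_\nu(\tau,y)=\mathbb E\,m_\nu(\tau_1,\tau_1X)$. The integrand is $\tau_1/(\tau_1-2\Lambda)$-Lipschitz in $X$. Thus
$$|m_\nu(\tau,y+w)-m_\nu(\tau,y)|\le6(\Lambda\Delta+|w|).$$
Integrating along the segment from $y$ to $y+w$ gives, for $Z\sim\nu^{\tau,y}$,
$$\log\mathbb E\,e^{w\cdot(Z-\mathbb EZ)}\le6\Lambda\Delta|w|+3|w|^2.$$
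The right-hand side is at most one when $|w|=1/(6(1+\Lambda\Delta))$. Using both $w$ and $-w$, and $\cosh t\ge1+t^2/2$, we get
$$\Sigma_\nu(\tau,y)\preceq130(1+\Lambda\Delta)^2I\qquad(\tau\le\tau_1/2).$$

For $\tau>\tau_1/2$, strong log-concavity gives $\Sigma_\nu(\tau,y)\preceq I/(\tau-2\Lambda)$. By Lemma A.3, $\nu$ has log-Sobolev constant at most
$$S=\exp\big(65\tau_1(1+\Lambda\Delta)^2+1\big)\le e^{C\Lambda^4(1+\Delta^2)}.$$

**The exact chain.** The relative Fisher information of $\mathcal N(z_0,I)$ with respect to $\nu$ is at most $16\Lambda^2d$. So its KL divergence from $\nu$ is at most $B=8S\Lambda^2d$.

Consider the chain that draws $x\sim\mathcal N(z,I/\tau)$ and then $z'\sim\nu^{\tau,\tau x}$. Chen et al. (2022, Theorem 3) prove that, when $\nu$ has log-Sobolev constant $S$, this chain multiplies the KL divergence by at most $(1+1/(S\tau))^{-2n}$ in $n$ steps. Set
$$\varepsilon=\delta/2,\qquad\ell=\log(B/\varepsilon^2),\qquad\tau=10S\Lambda^2B\ell/\varepsilon^2,\qquad n=\lceil S\tau\ell\rceil .$$
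After $n$ steps, the divergence is at most $\varepsilon^2$.

**Completing the bound.** Algorithm 1 replaces $\nu^{\tau,\tau x}$ by $p^{\tau,\tau x+\nabla r(x)}$. The latter is $(\tau-\Lambda)$-strongly log-concave. Its log-Sobolev inequality bounds the KL divergence of the exact transition from the implemented one by
$$\frac{\mathbb E|\nabla r(z')-\nabla r(x)|^2}{2(\tau-\Lambda)}\le\frac{\Lambda^2}\tau\,\mathbb E|z'-x|^2.$$

Along the exact chain, the pair $(x,z')$ has KL divergence at most $B$ from its stationary law, by data processing. Under that law, $\sqrt\tau(x-z')$ is standard Gaussian. The variational formula for KL divergence, applied to $\tau|x-z'|^2/4$, gives
$$\mathbb E|z'-x|^2\le(4B+2d)/\tau\le5B/\tau.$$
By the chain rule, the divergence between the two path laws is at most $5n\Lambda^2B/\tau^2\le\varepsilon^2$.

Two applications of Pinsker's inequality bound the total error by $\sqrt2\,\varepsilon\le\delta$. The chosen $n$ satisfies the stated bound. ∎

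### A.4 Lower Bound: Proof of Theorem 4.1(b)

We may assume $k\ge1$. Put $D=\Delta/2$, so that $D\ge100K\sqrt k$. By (3), there are $q\in\mathcal L_K$ and a $1$-Lipschitz $g$ with
$$q_r(g)\ge D,\qquad q^{\tau_0,y}(g)\le0\quad\text{for all }y. \tag{9}$$

For any measure in $\mathcal L_K$, the posterior mean is the gradient of a strongly convex function of $y$, so it takes every value. Coupling its tilt independently with the posterior of the same mean shows that $\Delta\le2\sqrt d$. Hence $k<d$. Write $z=(\zeta,\xi)\in\mathbb R^{d-k}\times\mathbb R^k$.

**Freeing $k$ coordinates.** Choose $\xi_0$ such that the conditional mean of $g$ under $q_r$, given $\xi=\xi_0$, is at least $D$. Set
$$q_0=q(\cdot\,|\,\xi_0),\qquad g_0=g(\cdot,\xi_0),\qquad\nu_\xi(d\zeta)\propto e^{r(\zeta,\xi)}q_0(d\zeta).$$

Fix $y\in\mathbb R^{d-k}$, and choose $y'$ so that $\xi$ has mean $\xi_0$ under $q^{\tau_0,(y,y')}$. Under this measure, $\mathbb E|\xi-\xi_0|\le\sqrt k$. By Lemma A.1, the conditional law of $\zeta$ given $\xi$ is within $K|\xi-\xi_0|/2$ of $q_0^{\tau_0,y}$ in $W_\infty$. Therefore (9) gives
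$$q_0^{\tau_0,y}(g_0)\le(1+K/2)\sqrt k\le0.01D. \tag{10}$$

Similarly, $W_\infty(\nu_\xi,\nu_{\xi_0})\le K|\xi-\xi_0|$. So $\nu_\xi(g_0)\ge0.89D$ whenever $|\xi-\xi_0|\le11\sqrt k$. Each $\nu_\xi$ is $1$-strongly log-concave and $D\ge200$, so concentration gives
$$\nu_\xi(g_0\ge0.8D)\ge\tfrac12\qquad(|\xi-\xi_0|\le11\sqrt k). \tag{11}$$

**The null model.** Let $p_0=q_0\otimes\mathcal N(b,I/2)$. The $\xi$-marginal of $(p_0)_r$ has potential
$$F(\xi)=|\xi-b|^2-\log\int e^{r(\zeta,\xi)}q_0(d\zeta).$$
Choose $b$ so that $\nabla F(\xi_0)=0$.

We have $I\preceq\nabla^2F\preceq2KI$. The lower bound follows by marginalisation, and the upper bound from $\nabla^2r\succeq-KI$. The marginal density is therefore at least
$$(2\pi)^{-k/2}e^{-K|\xi-\xi_0|^2}. \tag{12}$$

**The hard models.** Draw $v$ uniformly from the sphere of radius $10\sqrt k$ in $\mathbb R^k$, and set
$$A_v=\{g_0\ge0.8D\}\times\{|\xi-\xi_0-v|\le\sqrt k\}.$$
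Let $\chi_v$ be the cutoff of Lemma A.2(ii) for $A_v$, with $\ell=\sqrt k$. Define
$$H=123Kk,\qquad f_v=H\chi_v,\qquad p_v\propto e^{f_v}p_0.$$
The score of $p_v$ is $CK$-Lipschitz. The function $f_v$ vanishes outside
$$B_v=\{z:|\xi-\xi_0-v|\le2\sqrt k\}.$$

A ball of radius $\sqrt k$ in $\mathbb R^k$ has volume at least $\frac12(2\pi)^{k/2}$, because the centred ball has standard Gaussian measure at least $\frac12$. So (11) and (12) give
$$e^H(p_0)_r(A_v)\ge\tfrac14e^{H-121Kk}\ge e^k.$$
Consequently,
$$(p_v)_r(B_v)\ge1-e^{-k}. \tag{13}$$

**The starting point.** Let $\zeta_0$ be the mode of $\nu_{\xi_0}$, and put $z_0=(\zeta_0,\xi_0)$. Every $f_v$ vanishes near $z_0$. The score of $(p_v)_r$ at $z_0$ has zero $\zeta$-component. Since $\nabla F(\xi_0)=0$, its $\xi$-component is
$$\nabla_\xi r(z_0)-\nu_{\xi_0}\big(\nabla_\xi r(\cdot,\xi_0)\big),$$
which has norm at most $K\sqrt d$. Thus $z_0$ is a valid starting point for every $v$.

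**Posteriors of low precision.** On $\{f_v\ne0\}$ we have $g_0\ge0.79D$. By (10) and concentration, this event has probability at most $e^{-\tau_0(0.78D)^2/2}$ under every $p_0^{\tau_0,y}$. Refinement extends the bound to lower precisions:
$$p_0^{\tau,y}(f_v\ne0)\le e^{-12k\tau_0}\qquad(\tau\le\tau_0).$$

**Posteriors of high precision.** Under $p_0^{\tau,y}$, the coordinate $\xi$ is Gaussian with covariance $I/(2+\tau)$ and centre $(y_\xi+2b)/(2+\tau)$. Call the context *far* if this centre is at distance at least $7\sqrt k$ from $\xi_0+v$. For a far context, a half-space bound gives
$$p_0^{\tau,y}(f_v\ne0)\le e^{-12k\tau}.$$

**Membership in the class.** Take $C_0\ge123$, so that $H\le k\tau_0$, and put $\vartheta=e^{-4k\tau_0}$. By the last two displays, Lemma A.2(i) applies to $p_0^{\tau,y}$ and $p_v^{\tau,y}$ with
$$\lambda=2+\tau,\qquad\theta=\vartheta e^{-\tau},\qquad\text{if }\tau\le\tau_0\text{ or the context is far}. \tag{14}$$
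For $\tau\le\tau_0$ this yields
$$\Sigma_{p_v}(\tau,y)\preceq\frac{1+3\theta}{2+\tau}\,I\preceq\frac I{1+\tau}.$$
Hence $p_v\in\mathcal M(C_0K,\tau_0)$ when $C_0$ is large enough.

**Most calls miss.** For a call with context $(\tau,y)$ and state $W$, let
$$P=\mathrm{span}(y_\xi,W_\xi,b,\xi_0)\subset\mathbb R^k.$$
Say that the call *misses* if $\mathrm{dist}(v,P)\ge8\sqrt k$.

Otherwise, one of at most four orthonormal coordinates of $v$ in $P$ exceeds $0.3|v|$ in absolute value. The spherical cap bound $\mathbb P(|v_1|>t|v|)\le2e^{-kt^2/2}$ shows that a fixed call fails to miss with probability at most $8e^{-k/25}$.

**Missing calls reveal nothing.** The context of a missing call is far. By (14), its draw can be coupled to the null draw with failure probability at most $\vartheta$. Its mean and covariance are within $e^{-k}$ of the null values.

It remains to compare the flows. Let $W_0$ and $W_v$ solve (4) for $p_0$ and $p_v$ from the same initial state. Since $p_0$ is a product with a Gaussian $\xi$-factor, the $\xi$-components of $W_0$ and $Y_0$ remain in $P$.

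As long as $|W_v-W_0|\le1$, we have $|Y_v-Y_0|\le R\le1+T$. The centre at $(T,Y_v)$ is then within distance one of $P$, so this context is far. Also,
$$\frac{I}{K+T}\preceq\Sigma_{p_0}(T,\cdot)\preceq\frac I{2+T},$$
so the null matrix $E$ has norm at most $K(1+T)^{-2}$ everywhere. Using $R\ge\sqrt\sigma$, we obtain
$$|(W_v-W_0)'|\le\frac{\vartheta e^{-\sigma}}{2\sqrt\sigma}+\frac{K}{2(1+T)^2}|W_v-W_0|.$$
By Grönwall's inequality and continuity, $|W_v-W_0|\le\vartheta_1:=e^K\vartheta<1$ throughout, in either time direction.

For the Jacobians, note that the derivative of $\Sigma_{p_0}(T,\cdot)$ is a third central moment. By Cauchy–Schwarz and the variance bounds in the proof of Lemma A.2, its norm is at most $2(2+T)^{-3/2}$. Let $E_0$ and $E_v$ be the matrices in (5) along the two trajectories. Together with (14), this gives
$$\|E_v-E_0\|\le5\vartheta_1(1+T)^{-1/2},\qquad\|E_0\|,\|E_v\|\le3K(1+T)^{-2}.$$
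A weighted geometric mean of the two bounds yields
$$\|E_v-E_0\|\le CK\vartheta_1^{1/3}(1+T)^{-3/2}.$$
This is integrable in $\sigma$, even after multiplication by $\sqrt{(1+T)/\sigma}$. Grönwall's inequality in (5) now bounds the differences of both Jacobians by $e^{CK}\vartheta^{1/3}$.

If $C_0$ is large enough, all these errors are at most $e^{-k}$. The oracle for $p_v$ may therefore give the null answers on every missing call.

**Completing the bound.** Run the algorithm on $p_0$ from $z_0$. Its calls and its output are independent of $v$. Couple this run to the run on $p_v$. They agree unless a call of the null run fails to miss or a coupling of draws fails. This has probability at most $n(8e^{-k/25}+\vartheta)$.

The cap bound also shows that the null output lies in $B_v$ with probability at most $8e^{-k/25}$. Comparing with (13), the total variation error averaged over $v$ is at least
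$$1-e^{-k}-8(n+1)e^{-k/25}-n\vartheta\ \ge\ 1-9(n+1)e^{-k/25}.$$
Some $v$ attains this bound. Error $1/4$ thus requires $n+1\ge e^{k/25}/12$, which gives the last claim. ∎

### A.5 Explicit Rewards

Let $\gamma=\mathcal N(0,1/2)$. Then $\gamma^{\otimes d}\in\mathcal L_K$ for every $K\ge2$.

**Proof of Proposition 5.2.**

(a) The tilt $q_r$ is a mixture of posteriors of precision at most $\tau$. By refinement, it is a mixture of posteriors of precision $\tau$. For the quadratic reward, $e^{z^\top(\tau I-A^\top A)z/2}$ is the Laplace transform of a Gaussian measure, so $e^r$ is a blur.

(b) Lemma A.1 gives $W_\infty(q_r,q)\le G/2$, and $q$ is a mixture of its posteriors.

(c) Let $\bar z$ be the mean of $q_r$, and put $y=\nabla r(\bar z)$. The Talagrand and log-Sobolev inequalities for $q^{0,y}$ give
$$W_2(q_r,q^{0,y})\le\tfrac12\,q_r\big(|\nabla r-y|^2\big)^{1/2}\le\beta\sqrt d.$$
Refinement then gives the upper bound.

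For the lower bound, take $r=\sum_ia\cos(\omega z_i)$, where $a=\beta/\omega^2$ and $\omega^2=C_\tau\log(1/\beta)$. Choose $C_\tau$ so large that $\omega\ge2$ and
$$e^{-\omega^2/(2(2+\tau))}\le a/20.$$
Every $\gamma^{\tau,y}$ then gives $\cos(\omega z)$ mean at most $a/20$.

Under $\gamma$, this function has positive mean and variance $\frac12(1-e^{-\omega^2/2})^2\ge\frac13$. Under the tilt of $\gamma$ by $t\cos(\omega z)$, the derivative of its mean in $t$ is its variance. For $0\le t\le a$, that variance is at least $e^{-2a}/3$. So its mean at $t=a$ is at least $a/10$.

The test function $g=(\omega\sqrt d)^{-1}\sum_i\cos(\omega z_i)$ now gives $\Delta\ge a\sqrt d/(20\omega)$. ∎

**The blurred reward.** In the remedy of Section 5.1, $\tilde r$ is concave by Prékopa's theorem. The function $\tilde r+\Lambda|z|^2/2$ is convex, because mixtures of log-convex functions are log-convex. So $\tilde r$ is $\Lambda$-admissible.

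**Lemma A.4 (Witness).** Suppose that $e^\rho$ is not a blur. For every $\tau_0>0$, there is a $C^2$ piecewise polynomial $h$, with rational knots and coefficients and constant outside a compact set, such that
$$\gamma_\rho(h)\ge3,\qquad\gamma^{\tau,y}(h)\le0\quad\text{for all }y\text{ and all }\tau\le\tau_0 .$$

*Proof.* The mixtures of the measures $\gamma^{\tau_0,y}$ are exactly the measures $\mu*\mathcal N(0,1/(2+\tau_0))$. They form a convex set. It is weakly closed, since tightness of the convolutions implies tightness of the measures $\mu$.

This set does not contain $\gamma_\rho$. Otherwise, dividing by the density of $\gamma$ would show that $e^\rho$ is a blur. By the Hahn–Banach theorem, some bounded continuous $h$ has
$$\gamma_\rho(h)>\sup_y\gamma^{\tau_0,y}(h).$$
Add a constant to make $h$ nonnegative, and multiply by a wide compactly supported cutoff. This cannot increase the right-hand side, and it changes the left-hand side arbitrarily little. Approximate the result uniformly by a rational spline, then shift and rescale. Refinement covers $\tau\le\tau_0$. ∎

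**Proof of Theorem 5.1.** In case (a), $e^{r_d}$ is a blur of the same precision as $e^\rho$. Apply Proposition 5.2(a) and Theorem 4.1(a).

In case (b), put $K=2\Lambda_0$. By monotonicity we may assume $\tau_0\ge C_0K$. Take $h$ from Lemma A.4, and use
$$q=\gamma^{\otimes d},\qquad g=\frac{1}{\|h'\|_\infty\sqrt d}\sum_ih(z_i)$$
in (3). This gives $\Delta(r_d;K,\tau_0)\ge3\sqrt d/\|h'\|_\infty$. Apply Theorem 4.1(b). ∎

**The examples.** All the listed rewards are admissible. For the probit reward, this follows from $-1\le(\log\Phi)''\le0$.

A blur $F$ of precision $\tau$ extends to an entire function with $|F(x+iu)|\le F(x)e^{\tau u^2/2}$.

- The function $e^{\beta\cos z}$ violates this growth bound.
- If an entire $F$ agreed with $(1+e^{-z})^{-\lambda}$ on $\mathbb R$, then $F'/F$ would have residue $-\lambda<0$ at $i\pi$. This is impossible.
- The function $\Phi$ is a blur, and products of blurs are blurs. So $\Phi^\lambda$ is a blur for positive integers $\lambda$.
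- The entire function $\Phi$ has order two and is not the exponential of a quadratic. By Hadamard's theorem it has a complex zero, which is simple because $\Phi'$ never vanishes. An entire extension of $\Phi^\lambda$ would vanish there to order $\lambda$. So $\lambda$ must be an integer.

### A.6 No Amortisation: Proof of Theorem 5.3

We reduce from Max-Cut on $k$ vertices. Increase $\tau_0$ if necessary, so that it exceeds twice the universal constant $\Lambda_1$ found below. Take $h$ from Lemma A.4. The constants $c_h$ and $C_h$ may depend on $h$.

**The model.** Fix three $C^2$ rational splines, each with derivative zero outside a compact set:

- $\phi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $s:\mathbb R\to[-1,1]$, equal to the sign function outside $(-1,1)$;
- $\psi$, with $0\le\psi(x)\le x^2$ everywhere and $\psi(x)=x^2$ on $[-2,2]$.

The coordinates consist of $\xi\in\mathbb R^k$ and blocks $\zeta^e\in\mathbb R^N$, where $N=k^{10}$. There is one block for each pair $e=\{i,j\}$ of vertices, and one extra block labelled $e=0$. Put $x=\xi/k^2$, and define
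$$\chi_e=\phi\Big(\frac1N\sum_{l=1}^Nh(\zeta^e_l)\Big),\qquad c_{\{i,j\}}(x)=\frac{1-s(x_i)s(x_j)}2 .$$
The model is $p\propto e^f\gamma^{\otimes d}$, where
$$f=k^4\Big(\chi_0\sum_i\psi(x_i)+\frac1k\sum_{e\ne0}\chi_e\,c_e(x)\Big).$$
It depends on $k$ but not on the graph.

**Regularity.** We have $0\le f\le Ck^5$, $|\nabla\chi_e|\le C_hN^{-1/2}$ and $\|\nabla^2\chi_e\|\le C_h/N$. The three parts of $\nabla^2f$ are bounded as follows.

- The $\xi\xi$ part has row sums at most $C$.
- The $\zeta\zeta$ part is block diagonal, with norm at most $C_hk^5/N$.
- The mixed part has norm at most $k^2\cdot C_hN^{-1/2}\cdot k^{5/2}=C_hk^{-1/2}$.

So, for large $k$, the score of $p$ is $\Lambda_1$-Lipschitz with $\Lambda_1$ universal.

Under any posterior of $\gamma^{\otimes d}$ with $\tau\le\tau_0$, Hoeffding's inequality gives $\mathbb P(f\ne0)\le k^2e^{-c_hN}$. Lemma A.2(i) therefore applies with $\theta=e^{-k}$ for large $k$. It follows that $p\in\mathcal M(\Lambda_1,\tau_0)$, and that these posteriors of $p$ are within $e^{-k}$ of explicit Gaussians.

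The posteriors with $\tau>\tau_0$ are log-concave, with condition number at most three and explicit gradients. Langevin Monte Carlo samples them in polynomial time. This proves the first property.

**The mask selects the graph.** Given a graph $G$, let $S$ consist of block $0$ and the blocks of the edges of $G$. Let $\mathcal E$ be the event that $\chi_0=1$ and $\chi_e=\mathbf 1\{e\in G\}$ for every $e\ne0$.

Under the product measure $(\gamma^{\otimes d})_{r_S}$, Lemma A.4 and Hoeffding's inequality show that $\mathcal E$ fails with probability at most $k^2e^{-c_hN}$. Under $p_{r_S}$, this probability grows by a factor of at most $e^{Ck^5}$, so it still tends to zero.

**Reading the answer.** Conditional on $\mathcal E$, the vector $x$ has density proportional to
$$\exp\Big(k^4\sum_i\big(\psi(x_i)-x_i^2\big)+k^3\,\mathrm{cut}(x)\Big),\qquad\mathrm{cut}(x)=\sum_{e\in G}c_e(x).$$
The function $\mathrm{cut}$ is affine in each $s(x_i)$, so it never exceeds the maximum cut size $\mathrm{OPT}$. It equals $\mathrm{OPT}$ on a unit cube inside $[-2,2]^k$. Since $\int e^{k^4(\psi(t)-t^2)}dt\le C$, we obtain
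$$\mathbb P\big(\mathrm{cut}(x)\le\mathrm{OPT}-\tfrac14\ \big|\ \mathcal E\big)\le C^ke^{-k^3/4}.$$

Rounding the sample to precision $1/d$ changes $\mathrm{cut}(x)$ by $o(1)$. A circuit with the stated accuracy would thus yield $\mathrm{OPT}$, as the integer nearest to $\mathrm{cut}(x)$, with probability at least $3/4-o(1)$. Amplifying by majority vote and fixing the random bits gives polynomial-size circuits for Max-Cut. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
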